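# The Laplace Sampling Method Has an Optimal Mistake Bound for the k-armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplace method plays greedily after crediting each arm with $z$ imaginary payoffs of one. We ask how many trials it wastes, with probability $1-\delta$, on arms that are $\epsilon$ worse than the best, and whether any strategy can waste fewer. For every $k$ and every $\epsilon$, we find the best possible coefficient of $\ln(1/\delta)$ and prove that the Laplace method attains it. The Naive method does not attain it when $k\ge3$. For small $\epsilon$, neither does $\gamma$-IE, however $\gamma$ is tuned.

## 1. Statement of Problem and Background

There are $k\ge2$ arms, or hypotheses, $H_1,\dots,H_k$. Each trial samples one of them and yields an independent payoff in $[0,1]$ from its unknown distribution. Let $\mu^*$ be the largest mean and fix $\epsilon,\delta\in(0,1)$. A hypothesis is *bad* if its mean is at most $\mu^*-\epsilon$, and sampling a bad hypothesis is a *mistake*.

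Let $N$ be the number of mistakes in an infinite run. An integer $m$ is a *mistake bound* for a strategy if $\Pr(N>m)\le\delta$ for all payoff distributions. This is the bandit case of the sample complexity of exploration (Kakade, 2003). Let $m^*$ be the least mistake bound of any strategy. Strategies may randomize and may know $k$, $\epsilon$ and $\delta$.

Strehl introduced the Laplace method and observed that, when well tuned, it did at least as well as its two competitors. We ask whether *any* strategy has a better mistake bound. To first order, none does.

Throughout, $r=k-1$ and $L=\ln(1/\delta)$. Define

$$Z(\mu)=\mu^{1/k}(\mu-\epsilon)^{r/k}+(1-\mu)^{1/k}(1-\mu+\epsilon)^{r/k},\qquad D_k=-k\ln\max_{\epsilon\le\mu\le1}Z(\mu).$$

Thus $D_k$ is the least Rényi divergence of order $1-1/k$ between two coins whose biases differ by $\epsilon$. We prove that

$$m^*=(1+o(1))\,\frac{(k-1)L}{D_k}\qquad(\delta\to0),$$

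and that the Laplace method achieves this with an explicit $z$. For all values of the parameters, it has a mistake bound of at most

$$\frac{kL}{2\epsilon^2}+\frac{k}{\epsilon(1-\epsilon)}+2k.\tag{1}$$

### 1.1. Known Work and Results

Most earlier bounds concern the probably approximately optimal (PAO) task of naming a hypothesis that is not bad. Fong (1995) analyzed the Naive method and $\gamma$-IE, a variant of Kaelbling's (1993) interval estimation. Strehl's PAO bound for the Laplace method is weaker than Fong's bounds: it has order $k/\epsilon^4$, up to logarithms.

Any PAO algorithm gives a mistake bound if its answer is exploited forever. Even-Dar, Mannor and Mansour (2002) obtained PAO complexity $O(kL/\epsilon^2)$, and Mannor and Tsitsiklis (2004) proved that order necessary. The best constants we know of are due to Hassidim, Kupfer and Singer (2020). They obtain $18kL/\epsilon^2$ for all $k$ when $\delta\le0.05$, and approach $kL/(2\epsilon^2)$ as $k\to\infty$ with $\delta\ge1/k$. Their matching lower bound covers only elimination algorithms. For mistakes, (1) gives the constant $1/2$ at every $k$ and $\delta$, and our lower bound covers all strategies. Sukenik and Merlis (2026) study a related expected count, up to constant and logarithmic factors.

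The closest work on the method itself is that of Zhou, Li and Wang (2026). They estimate the regret of greedy play with pseudo-counts on Bernoulli arms, as the pseudo-counts grow and the gaps shrink. Like them, and like Bayati et al. (2020) for plain greedy play, we study the lowest value of the best arm's estimate using Lundberg's ruin bound. Our lower bound is a change of measure in the tradition of Lai and Robbins (1985), with the geometric mixture of Chernoff (1952) as reference. The main new ingredient is a convexity property of the ruin exponent (Proposition 3).

## 2. The Laplace Sampling Method

Fix $z>0$. A hypothesis that has been sampled $j$ times, with total payoff $s$, has estimate $(z+s)/(z+j)$. The method samples a hypothesis of greatest estimate, with ties going to the lowest number.

We regard all payoff sequences as drawn in advance. The trials that the method gives to any subset of the hypotheses then form an initial segment of its run on that subset alone.

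We write $\mathrm{kl}(a,b)$ for the Kullback–Leibler divergence between coins of bias $a$ and $b$, and $\operatorname{logit}a=\ln\frac a{1-a}$.

### 2.1. Basic Theoretical Properties

Fix a best hypothesis, let $s_*(j)$ be the sum of its first $j$ payoffs, and put

$$M=\inf_{j\ge0}\frac{z+s_*(j)}{z+j}\in[0,1].$$

**Proposition 1**

*Suppose some hypothesis is bad. Let $n\ge1$ be an integer and $t=r(n+1)$. Let $S$ be the total payoff of the first $t$ trials of the method run on the bad hypotheses alone. Then $S$ is independent of $M$,*

$$\mathbb E e^{uS}\le\big(1+(\mu^*-\epsilon)(e^u-1)\big)^t\qquad(u\ge0),$$

*and $N\ge t$ implies $M\le\dfrac{rz+S}{r(z+n)}$.*

*Proof.* Independence holds because $S$ does not involve the best hypothesis. The moment bound follows by applying $e^{uX}\le1+X(e^u-1)$ conditionally to each payoff $X$.

Suppose $N\ge t$. After the $t$-th mistake, let the bad hypothesis $H_i$ have $n_i$ samples and total payoff $s_i$. Then

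$$z+s_i\ge M(z+n_i-1).$$

This is trivial if $n_i=0$. Otherwise it holds because $H_i$ had estimate at least $M$ when it was last chosen. Sum these inequalities, adding trivial ones if there are fewer than $r$. The result is $rz+S\ge M(rz+t-r)=Mr(z+n)$. □

We therefore need the lower tail of $M$. For $0<\mu<1$, the quantity $\theta^{-1}\ln(\mu+(1-\mu)e^\theta)$ increases strictly from $1-\mu$ to $1$ as $\theta$ runs over $(0,\infty)$. So for $0<x<\mu<1$ there is a unique $\theta>0$ with

$$\mu+(1-\mu)e^\theta=e^{\theta(1-x)}.\tag{2}$$

Define $\lambda(\mu,x)=\theta(1-x)$. This function is continuous and tends to $0$ as $x\uparrow\mu$.

**Proposition 2**

*If $0<x<\mu^*<1$, then $\Pr(M\le x)\le e^{-z\lambda(\mu^*,x)}$.*

*Proof.* By (2) and convexity of the exponential, $\exp(\theta(xj-s_*(j)))$ is a supermartingale starting at one. If $M<x$, then $xj-s_*(j)>z(1-x)$ for some $j$. The maximal inequality gives the bound for $\Pr(M<x)$, and continuity in $x$ gives it for $\Pr(M\le x)$. □

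This is Lundberg's classical bound. The difficulty is that $z$ must be chosen without knowing $\mu^*$, which affects both the noise and the amount of optimism. The next proposition will show that one value of $z$ serves for every $\mu^*$.

**Proposition 3**

*The function $\mu\lambda(\mu,x)$ is jointly convex on the triangle $0<x<\mu<1$.*

*Proof.* Put $p=1-\mu$, $y=1-x$, $\tau=\theta-\lambda>0$ and $v=pe^\tau$. By definition,

$$\lambda=\theta y,\qquad e^\lambda-1=p(e^\theta-1).$$

Hence $v=1-\mu e^{-\lambda}=(1-e^{-\lambda})/(1-e^{-\theta})$. Since $(1-e^{-u})/u$ is decreasing, $y<v<1$. In particular $v\ne y$, so the implicit function theorem makes $\theta$ and $\lambda$ smooth.

Move $(\mu,x)$ along a line at constant speed, and denote derivatives by dots. Differentiating the two relations gives

$$\dot\lambda=y\dot\theta+\theta\dot y=v\dot\theta+(1-e^{-\lambda})\dot p/p,\tag{3}$$

$$\ddot\lambda=y\ddot\theta+2\dot y\dot\theta,\qquad \ddot\lambda+\dot\lambda^2=v\big(\ddot\theta+\dot\theta^2+2\dot\theta\dot p/p\big).$$

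Eliminating $\ddot\theta$,

$$(v/y-1)\ddot\lambda=\dot\lambda^2-v\dot\theta^2-2v\dot\theta\,(\dot p/p-\dot y/y).\tag{4}$$

Let $\phi(u)=u/(e^u-1)$ and $f=1+2\phi'$. Let $A$, $B$ and $C$ be the averages of $f$ over $[0,\lambda]$, $[0,\theta]$ and $[\tau,\theta]$, respectively. We use three identities.

First, $p/y=\phi(\theta)/\phi(\lambda)$ and $(\ln\phi)'(u)=(1-\phi(u))/u-1$, so

$$2(\dot p/p-\dot y/y)=(1+A)\dot\lambda-(1+B)\dot\theta.$$

Second, $v=1-(e^\tau-1)/(e^\theta-1)$, so

$$\frac{v/y-1}{e^\tau-1}=\frac{\phi(\tau)-\phi(\theta)}{\lambda}=\frac{1-C}2.$$

Third, $\mu(1-e^{-\lambda})=p(e^\tau-1)$, so (3) gives

$$\dot p/\mu=(\dot\lambda-v\dot\theta)/(e^\tau-1).$$

The second derivative of $\mu\lambda$ is $\mu\ddot\lambda-2\dot p\dot\lambda$. By (4) and the three identities,

$$\frac{v/y-1}{\mu}\,\big(\mu\ddot\lambda-2\dot p\dot\lambda\big)=C\dot\lambda^2-v(A+C)\dot\lambda\dot\theta+vB\dot\theta^2.\tag{5}$$

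Direct differentiation gives

$$f(u)=\frac{\sinh u-u}{\cosh u-1},\quad f'(u)=\frac{u\sinh u-2\cosh u+2}{(\cosh u-1)^2},\quad f''(u)=\frac{3\sinh u-u\cosh u-2u}{(\cosh u-1)^2}.$$

The power series of the numerators show that $f$ is positive, increasing and concave on $(0,\infty)$. In particular $0<A\le C$. Since $v<1$, the form (5) is nonnegative provided

$$(A+C)^2\le4BC.\tag{6}$$

Suppose $\lambda\le\theta/2$. By concavity, $f(u)+f(\theta-u)$ is nondecreasing on $[0,\theta/2]$. Comparing its averages over $[0,\lambda]$ and $[0,\theta/2]$ gives $A+C\le2B$. Also $A+C\le2C$, and (6) follows.

Suppose $\lambda>\theta/2$, so that $\tau<\lambda$. The average of $f$ over $[\lambda,\theta]$ is at least $C$, so

$$B-A\ge(\tau/\theta)(C-A).$$

Concavity and positivity give $f(\theta)\le2C$. Therefore

$$\lambda(C-A)=\int_\lambda^\theta f-\int_0^\tau f\le2\tau C,$$

and so $C-A\le4\tau C/\theta$. Together these give $(C-A)^2\le4C(B-A)$, which is (6). □

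We next describe the pair of coins to which $z$ will be tuned.

**Proposition 4**

*The function $Z$ attains its maximum at an interior point $\mu_0$. Put $\nu_0=\mu_0-\epsilon$ and $w=\mu_0^{1/k}\nu_0^{r/k}/Z(\mu_0)$. Then $\nu_0<w<\mu_0\le(1+\epsilon)/2$ and $w\le1/2$. Moreover,*

$$\theta_0:=\operatorname{logit}\mu_0-\operatorname{logit}w=r(\operatorname{logit}w-\operatorname{logit}\nu_0),\tag{7}$$

$$\beta:=\frac{\mu_0-w}{\mu_0(1-\mu_0)}=\frac{r(w-\nu_0)}{\nu_0(1-\nu_0)},\tag{8}$$

$$D_k=\mathrm{kl}(w,\mu_0)+r\,\mathrm{kl}(w,\nu_0)=\min_{u,\mu}\big[\mathrm{kl}(u,\mu)+r\,\mathrm{kl}(u,\mu-\epsilon)\big].\tag{9}$$

*Proof.* Write $\nu=\mu-\epsilon$, $a=\ln(\mu/\nu)$, $b=\ln\frac{1-\nu}{1-\mu}$ and $g(u)=e^{-ru/k}+re^{u/k}$. Then $kZ'=g(a)-g(-b)$. This tends to $+\infty$ as $\mu\downarrow\epsilon$ and to $-\infty$ as $\mu\uparrow1$, so the maximum is interior.

The function $g$ increases strictly on $[0,\infty)$, and

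$$g(-b)-g(b)=2\sinh(rb/k)-2r\sinh(b/k)\ge0.$$

So $Z'=0$ forces $a\ge b$, which means $\mu_0+\nu_0\le1$.

By definition, $k\operatorname{logit}w=\operatorname{logit}\mu_0+r\operatorname{logit}\nu_0$. This gives (7) and the inequalities for $w$. Equation (8) restates $(\ln Z)'(\mu_0)=0$. Finally, the bracket in (9) equals

$$k\,\mathrm{kl}\big(u,\mu^{1/k}\nu^{r/k}/Z(\mu)\big)-k\ln Z(\mu),$$

which proves (9). □

Equation (9) determines the size of $D_k$:

$$\frac{2r\epsilon^2}{k}\le D_k\le\epsilon\ln\frac{1+\epsilon}{1-\epsilon},\qquad\text{and}\qquad D_k\le\frac{2r\epsilon^2}{k(1-4\epsilon^2)}\ \text{ if }\epsilon<\tfrac12.\tag{10}$$

The lower bound follows from Pinsker's inequality. The upper bounds come from the choices $(u,\mu)=(\frac{1-\epsilon}2,\frac{1+\epsilon}2)$ and $(u,\mu)=(\frac12,\frac12+\frac{r\epsilon}k)$.

**Theorem 5**

*Let $n\ge1$ be an integer and let*

$$z=\frac{n\,\mathrm{kl}(w,\mu_0)}{\ln(\mu_0/w)}.$$

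*For all payoff distributions on $[0,1]$, the Laplace method satisfies*

$$\Pr\big(N\ge(k-1)(n+1)\big)\le\exp\Big(\frac{2\epsilon}{1-\epsilon}-nD_k\Big).$$

*Proof.* We may assume that some hypothesis is bad, so $\mu^*\ge\epsilon$.

*Step 1: a tangent plane.* Put $\lambda_0=\ln(\mu_0/w)$ and $x_0=1-\lambda_0/\theta_0$. Expanding the divergences gives

$$\mathrm{kl}(w,\mu_0)=\theta_0(x_0-w),\qquad \mathrm{kl}(\mu_0,w)=\theta_0(\mu_0-x_0),$$

so $w<x_0<\mu_0$. Also $\mu_0+(1-\mu_0)e^{\theta_0}=e^{\lambda_0}$. Thus at $(\mu_0,x_0)$, in the notation of Proposition 3, we have $\theta=\theta_0$, $\lambda=\lambda_0$ and $v=1-w$. The choice of $z$ says that

$$\frac zn=\frac{x_0-w}{1-x_0}=\frac vy-1,\qquad\text{that is,}\qquad (z+n)x_0=z+nw.$$

Eliminating $\dot\theta$ from (3) at this point gives $z\dot\lambda=n\beta\dot\mu-(z+n)\theta_0\dot x$. By Proposition 3, $\mu\lambda$ lies above its tangent plane. Dividing that inequality by $\mu$,

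$$z\lambda(\mu,x)\ge\Lambda(\mu,x):=z\lambda_0+\frac{\mu_0}{\mu}\Big[n\beta(\mu-\mu_0)-(z+n)\theta_0(x-x_0)\Big].$$

We claim that

$$\Pr(M\le x)\le e^{-\Lambda(\mu^*,x)}\qquad\text{for every }x>0.\tag{11}$$

For $x<\mu^*<1$ this follows from Proposition 2. For $x<\mu^*=1$ the probability is zero. Letting $x\uparrow\mu$ shows that $\Lambda(\mu,\mu)\le0$ for $\mu<1$, and hence also for $\mu=1$. Since $\Lambda$ decreases in $x$, (11) is trivial for $x\ge\mu^*$.

*Step 2: the bad hypotheses.* Put $\sigma=\mu_0/\mu^*$ and $h=\theta_0/r$, and define

$$c=\mu_0\beta-w\theta_0=w(e^{\theta_0}-1-\theta_0)>0,\qquad F(\sigma)=1+\Big(\frac{\mu_0}\sigma-\epsilon\Big)(e^{\sigma h}-1).$$

At $x=(rz+S)/(r(z+n))$ we have $(z+n)(x-x_0)=S/r-nw$, so

$$-\Lambda(\mu^*,x)=-z\lambda_0-nw\theta_0+nc(\sigma-1)+\sigma hS.$$

Condition on $S$ and apply (11). Proposition 1 then gives

$$\ln\Pr\big(N\ge r(n+1)\big)\le-z\lambda_0-nw\theta_0+nc(\sigma-1)+r(n+1)\ln F(\sigma).\tag{12}$$

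*Step 3: removing the unknown mean.* By (7), $F(1)=(1-\nu_0)/(1-w)$. With (8) this gives

$$\ln F(1)=wh-\mathrm{kl}(w,\nu_0),\qquad \frac{F'(1)}{F(1)}=wh-\frac{\mu_0(w-\nu_0)}{\nu_0(1-\nu_0)}=-\frac cr.$$

Since $F(\sigma)=1+\epsilon+\mu_0\int_0^he^{\sigma u}\,du-\epsilon e^{\sigma h}$, we can write $F'(\sigma)=e^{\sigma h}G(\sigma)$, where

$$G(\sigma)=\mu_0\int_0^hue^{-\sigma(h-u)}\,du-\epsilon h.$$

The function $G$ is decreasing and $G(1)<0$. For $\sigma\ge1$, therefore, $F'(\sigma)\le e^{\sigma h}G(1)\le F'(1)$. For $\sigma\le1$ both inequalities reverse. So $F$ lies below its tangent line at $1$, and $\ln(1+u)\le u$ gives

$$r\ln F(\sigma)\le w\theta_0-r\,\mathrm{kl}(w,\nu_0)-c(\sigma-1).$$

The right side is at most $w\theta_0+c=\mu_0\beta$. In (12), use the displayed bound for $n$ of the $n+1$ copies of $r\ln F(\sigma)$, and the bound $\mu_0\beta$ for the last. The terms in $\sigma$ cancel, leaving

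$$-z\lambda_0-nr\,\mathrm{kl}(w,\nu_0)+\mu_0\beta=-nD_k+\frac{\mu_0-w}{1-\mu_0}\le-nD_k+\frac{2\epsilon}{1-\epsilon}.\qquad\square$$

Taking $n=\lceil(L+\frac{2\epsilon}{1-\epsilon})/D_k\rceil$ gives the Laplace method a mistake bound

$$m_{\mathrm{Lap}}\le\frac{k-1}{D_k}\Big(L+\frac{2\epsilon}{1-\epsilon}\Big)+2(k-1),\tag{13}$$

and (1) follows from (10).

For $k=2$, the function $Z$ is concave and symmetric about $(1+\epsilon)/2$. Hence $w=1/2$ and $D_2=-\ln(1-\epsilon^2)$. The parameter is then $z=nD_2/(2\ln(1+\epsilon))$, which is about $L/(2\epsilon)$.

Theorem 5 also lowers the power of $1/\epsilon$ in Strehl's PAO bound from four to two, provided the most sampled hypothesis is the one reported.

**Corollary 6**

*Let $n=\lceil\epsilon^{-2}(\ln\frac r\delta+\frac{2\epsilon}{1-\epsilon})\rceil$ and $z=nD_2/(2\ln(1+\epsilon))$. With probability at least $1-\delta$, at no time after trial $kn$ is a most sampled hypothesis bad.*

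*Proof.* Apply Theorem 5 to each pair made of the best hypothesis and one bad hypothesis, using $D_2\ge\epsilon^2$. With probability at least $1-\delta$, no bad hypothesis ever gets more than $n$ samples. After $kn+1$ trials, some hypothesis has more than $n$. □

### 2.2. Comparison with Arbitrary Strategies

The coins of Proposition 4 are hard for every strategy.

**Theorem 7**

*For every integer $q$ with $1\le q<k$,*

$$m^*+1\ge\frac{k-q}{D_k}\left(\sqrt L-\sqrt{\frac{r}{(qk-r)(1-\epsilon^2)}}\right)_+^2.$$

*Proof.* Let $\psi(u)=\ln\mathbb Ee^{u(X-w)}$, where $X$ is a coin of bias $w$. Then $\mathrm{kl}(w,\mu_0)=\psi(\theta_0)$ and $\mathrm{kl}(w,\nu_0)=\psi(-\theta_0/r)$. Because $w\le1/2$, all central moments of $X$ are nonnegative, and so

$$\mathrm{kl}(w,\mu_0)\ge\mathrm{kl}(w,\nu_0).\tag{14}$$

For $u\in[0,\theta_0]$, $\psi''(u)$ is the variance of a coin with bias in $[w,(1+\epsilon)/2]$. It is therefore at least $(1-\epsilon^2)w(1-w)$, and

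$$D_k\ge\psi(\theta_0)\ge\tfrac12(1-\epsilon^2)w(1-w)\theta_0^2.\tag{15}$$

Take a strategy with mistake bound $m$. Run it for $T=\lfloor km/(k-q)\rfloor+1$ trials, and let $T_i$ count the samples of $H_i$. Under $P_0$, all hypotheses are coins of bias $w$. Under $P_i$, hypothesis $H_i$ has bias $\mu_0$ and the others have bias $\nu_0$. Under $P_i$ the event $T_i\le qT/k$ entails more than $m$ mistakes, so it has probability at most $\delta$.

Now draw the history from $P_0$, and independently draw $I$ uniformly from $\{1,\dots,k\}$. Let $\mathcal E=\{T_I\le qT/k\}$ and $\rho=\Pr(\mathcal E)$. If $J$ hypotheses have $T_i>qT/k$, then $Jq<k$, so $J\le r/q$. Hence $\rho>0$ and

$$\frac{1-\rho}{\rho}\le\frac r{qk-r}.$$

The log likelihood ratio $\ln(dP_0/dP_I)$ equals $K+W$, where

$$K=T_I\,\mathrm{kl}(w,\mu_0)+(T-T_I)\,\mathrm{kl}(w,\nu_0)$$

and $W$ is a sum of martingale differences. A payoff $X$ contributes $-\theta_0(X-w)$ to $W$ if it comes from $H_I$, and $(\theta_0/r)(X-w)$ otherwise. Put $\kappa=TD_k/k$. Since $\mathbb ET_I=T/k$, (9) and (15) give

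$$\mathbb EK=\kappa,\qquad \mathbb EW=0,\qquad \mathbb EW^2=\frac Tk\,w(1-w)\theta_0^2\Big(1+\frac1r\Big)\le\frac{4\kappa}{1-\epsilon^2}.$$

By (14), $K$ is nondecreasing in $T_I$, so $\mathbb E[K\mid\mathcal E]\le\kappa$. Put $\eta=(1-\rho)/(\rho(1-\epsilon^2))$. The Cauchy–Schwarz inequality gives

$$\mathbb E[W\mid\mathcal E]=\operatorname{Cov}(W,\mathbf 1_{\mathcal E})/\rho\le2\sqrt{\kappa\eta}.$$

Also $\ln(1/\rho)\le\eta$. By a change of measure and Jensen's inequality,

$$\delta\ge\mathbb E\big[e^{-K-W}\mathbf 1_{\mathcal E}\big]\ge\rho\,e^{-\kappa-2\sqrt{\kappa\eta}}\ge e^{-(\sqrt\kappa+\sqrt\eta)^2}.$$

Thus $\sqrt\kappa\ge\sqrt L-\sqrt\eta$. The theorem follows because $\kappa\le(m+1)D_k/(k-q)$. □

**Corollary 8**

*Let $\epsilon$ stay bounded away from one. Both $m^*$ and $m_{\mathrm{Lap}}$ equal $(1+o(1))(k-1)L/D_k$ in each of these limits:*

*(a) $\delta\to0$, uniformly in $k$ and $\epsilon$;*

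*(b) $k\to\infty$ and $\epsilon\to0$, for any fixed $\delta$.*

*Proof.* By (10), the right side of (13) is $(1+O(\epsilon/L))\,rL/D_k$, and $rL/D_k\to\infty$ in both limits. For the lower bound, use Theorem 7 with $q=1$ when $k\le\sqrt L$, and with $q=\lceil\sqrt k\rceil$ otherwise. □

### 2.3. Comparison with Naive and γ-IE

The Naive method samples each hypothesis a fixed number of times and then exploits the greatest sample mean. The $\gamma$-IE method samples each hypothesis once and afterwards maximizes the index $\hat\mu_i+\gamma b(n_i)$, where $\hat\mu_i$ is the mean of the $n_i$ samples of $H_i$. We use the Hoeffding width

$$b(j)=\sqrt{\ln(aj^2/\delta)/(2j)},$$

where $a\ge1$ depends only on $k$. Each method may tune its parameter to $k$, $\epsilon$ and $\delta$.

**Proposition 9**

*Fix $k$ and $\epsilon$, and let $\delta\to0$.*

*(a) Every mistake bound of the Naive method is at least $(1-o(1))(k-1)L/D_2$. Moreover $D_2<D_k$ for $k\ge3$.*

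*(b) If $\epsilon$ is below an absolute constant, then for all small $\delta$ and every $\gamma>0$, every mistake bound of $\gamma$-IE is at least*

$$(1-2\sqrt\epsilon)^2\,\big(k+2\sqrt{k-1}\big)\,\frac{L}{2\epsilon^2}.$$

*Proof.* (a) Let $H_1$ be a coin of bias $(1+\epsilon)/2$, and let the others have bias $(1-\epsilon)/2$. By Cramér's theorem, after $n$ samples each, $H_2$ is strictly ahead of $H_1$ with probability $(1-\epsilon^2)^{n+o(n)}$. In that event $N=\infty$. Hence $n\ge(1-o(1))L/D_2$, while exploration alone makes $rn$ mistakes. The inequality $D_2<D_k$ follows from (9), since $\mathrm{kl}(w,\nu_0)>0$.

(b) For fixed small $d>0$, Cramér's theorem says that the mean of $j$ fair coin flips exceeds $\frac12+d$ with probability $\exp(-2jd^2(1+O(d^2))+o(j))$. The same holds for falling below $\frac12-d$. Put $\gamma_0=1-2\sqrt\epsilon$.

Suppose $\gamma\le\gamma_0$. Let $H_1$ be a fair coin, and let the others always pay $\frac12-\epsilon$. Take

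$$j=\lceil L/\epsilon\rceil,\qquad d=(1-\tfrac12\sqrt\epsilon)\sqrt{\epsilon/2}.$$

Since $b(j)\to\sqrt{\epsilon/2}$, we have $d>\epsilon+\gamma_0b(j)$ for small $\delta$. If the first $j$ payoffs of $H_1$ have mean below $\frac12-d$, then $H_1$ is sampled at most $j$ times and $N=\infty$. This has probability $\delta^{\,1-\sqrt\epsilon+O(\epsilon)+o(1)}>\delta$, so there is no finite mistake bound.

Suppose $\gamma>\gamma_0$. Let $H_1$ always pay $\frac12+\epsilon$, and let the others be fair coins. Take

$$\xi=\gamma_0\Big(1+\frac1{\sqrt r}\Big),\qquad n=\Big\lceil\frac{\xi^2L}{2\epsilon^2}\Big\rceil,\qquad d=\frac{(1-\sqrt\epsilon)\,\epsilon}{\xi\sqrt r}.$$

For small $\delta$ the width $b$ is decreasing. Also $d+\gamma_0b(n)>\epsilon$, because $b(n)\to\epsilon/\xi$.

Consider the event that each bad hypothesis keeps its running mean at least $\frac12+d$ through its first $n$ samples. Any sequence with mean at least $\frac12+d$ has a cyclic shift with this property: start just after a minimum of the partial sums of its excesses over $\frac12+d$. The condition on running means therefore costs at most a factor $n$ per hypothesis. So the event has probability at least

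$$\delta^{\,(1-\sqrt\epsilon)^2+O(\epsilon^2)+o(1)}>\delta.$$

On this event, a bad hypothesis with at most $n$ samples has index above $\frac12+\epsilon$. If $N$ is finite, the index of $H_1$ tends to $\frac12+\epsilon$, so every bad hypothesis must receive more than $n$ samples. Hence $N>rn\ge\gamma_0^2(1+\sqrt r)^2L/(2\epsilon^2)$ on the event, which proves (b). □

*Table 1. Mistake bounds in units of $L/(2\epsilon^2)$, as $\delta\to0$ and then $\epsilon\to0$. The first row is exact and the others are lower bounds. Strehl's experiments used $k=3$ and $k=10$.*

| Sampling method | $k=2$ | $k=3$ | $k=10$ | General $k$ |
|---|---|---|---|---|
| Laplace (optimal) | 2 | 3 | 10 | $k$ |
| Naive | 2 | 4 | 18 | $2(k-1)$ |
| $\gamma$-IE | 4 | 5.82 | 16 | $k+2\sqrt{k-1}$ |

## 3. Future Work

For fixed $k$ and $\epsilon$, our bounds on $m^*$ differ by $O(\sqrt L)$, and we do not know whether the Laplace method is also optimal in the second-order term. The choice of $z$ depends on $\epsilon$ and $\delta$, so it is natural to ask what must be lost in serving several accuracies at once. Our comparisons are worst-case, and they do not supply the average-case analysis that Strehl proposed.
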